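# Word-Replacement Decoding Is Satisfiability: A Short Proof of Knight's Theorem

Claude

*Autonomous unpublished manuscript*

Knight proved that the decision version of decoding is NP-complete for a bigram source and an IBM Model 1 channel, where the parameter tables are part of the input and a decoding may be up to twice as long as the observed sentence. His two reductions build a graph or a set system into the tables. We give a simpler proof, directly from 3-satisfiability, in which the tables depend on nothing but the size of the formula. The formula itself is the French sentence, and its translations of nonzero probability are exactly its satisfying assignments.

## 1. Introduction

A source-channel translation system scores an English string e against an observed French string f by the product P(e) · P(f|e). Searching for a high-scoring e is called decoding. Model 1 is the most basic of the channels introduced by Brown et al. (1993). Knight (1999) showed that even for this channel, paired with a bigram source, it is NP-complete to decide whether some decoding beats a given score. The simplest proofs we know of are his own, one from the Hamilton Circuit Problem and one from the Minimum Set Cover Problem.

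This paper shows that neither intermediate problem is needed. The Model 1 probability is a product of sums of nonnegative numbers. It is positive when *every* sum has *some* positive term, just as a formula in conjunctive normal form is true when every clause has some true literal. The proof consists of matching these two statements. The only result it uses is the NP-completeness of 3-satisfiability.

## 2. Part-of-Speech Tagging

An easy decoding problem shows where to look for the difficulty. A bigram tagger (Church, 1988) gives a tag string $t_1 \cdots t_m$ the channel score $\prod_j s(w_j|t_j)$, where $w_1 \cdots w_m$ is the observed text. Each observed word constrains one known source position, and dynamic programming can deal with these constraints from left to right.

In translation we are not told which source position produced a given word. The word requires only that *some* position account for it, so it behaves like a disjunction.

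## 3. Satisfiability

We use the following terms for Boolean variables $x_1, \ldots, x_n$:

- A *literal* is a variable $x_i$ or its negation $\bar{x}_i$.
- A *clause* is an ordered triple of literals, with repetition allowed.
- A *formula* is a nonempty string of clauses.
- An *assignment* is a string $e_1 \cdots e_n$ with each $e_i \in \{x_i, \bar{x}_i\}$. It lists the literals that are true.

An assignment *satisfies* a clause if some $e_i$ occurs in the clause. It satisfies a formula if it satisfies all of the formula's clauses.

The 3-Satisfiability Problem asks whether a given formula has a satisfying assignment. It is NP-complete (Cook, 1971; Karp, 1972). We may assume that there are exactly as many clauses as variables, since we can repeat a clause or add unused variables.

## 4. Machine Translation

A model has finite English and French vocabularies and three tables of probabilities:

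- a bigram table $b(u'|u)$ over the English words and a separate *boundary* marker;
- a length table $\epsilon(m|l)$, for producing $m$ French words from $l$ English words;
- a substitution table $s(c|u)$, for producing French word $c$ from English word $u$.

For $e = e_1 \cdots e_l$ and $f = f_1 \cdots f_m$, the source and channel probabilities are

$$P(e) = b(e_1|\text{boundary}) \cdot \prod_{i=2}^{l} b(e_i|e_{i-1}) \cdot b(\text{boundary}|e_l), \tag{1}$$

$$P(f|e) = \frac{\epsilon(m|l)}{l^m} \prod_{j=1}^{m} \sum_{i=1}^{l} s(f_j|e_i). \tag{2}$$

The decision problem is Knight's. To give its instances a finite encoding, we list the tables explicitly and write all numbers as fractions in binary.

**M1-DECIDE**

*Input:* tables $b$, $\epsilon$, $s$, a French string $f$ of $m$ words, and a threshold $k$.

*Question:* is $P(e) \cdot P(f|e) > k$ for some English string $e$ of at most $2m$ words?

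**Theorem** (Knight, 1999)**.** M1-DECIDE is NP-complete.

For membership in NP, guess $e$, evaluate (1) and (2) with $O(m^2)$ arithmetic operations, and compare the product with $k$. This can be done exactly in polynomial time: if $D$ is the product of the denominators in the tables, the score is a fraction in $[0,1]$ with denominator $D^{l+m+2}\,l^m$, which has polynomially many bits. It remains to prove hardness.

### 4.1 Reduction (from 3-Satisfiability Problem)

We fix one model for each $n$. Its English words are the $2n$ literals, and its French words are all $(2n)^3$ clauses.

The source tosses a coin for each variable in turn. Put $L_i = \{x_i, \bar{x}_i\}$ for $1 \le i \le n$, and $L_0 = L_{n+1} = \{\text{boundary}\}$. For $u \in L_i$ with $0 \le i \le n$, set

$$b(u'|u) = \begin{cases} 1/|L_{i+1}| & \text{if } u' \in L_{i+1} \\ 0 & \text{otherwise.} \end{cases}$$

The channel replaces a literal with a random clause containing it. Every literal occurs in $d = (2n)^3 - (2n-1)^3$ clauses, so we set

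$$s(c|u) = \begin{cases} 1/d & \text{if } u \text{ occurs in } c \\ 0 & \text{otherwise.} \end{cases}$$

Lengths are uniform: $\epsilon(m|l) = 1/(2n)$ for $1 \le l, m \le 2n$. All three tables are normalized, and their $O(n^4)$ entries can be written in polynomial time.

Given a formula $f = f_1 \cdots f_n$ over $n$ variables, we hand it to M1-DECIDE as the French string, with these tables and $k = 0$.

By (1), $P(e) > 0$ exactly when $e$ takes one word from each of $L_1, \ldots, L_n$ in order, that is, when $e$ is an assignment. For an assignment $e$, the $j$th sum in (2) is positive exactly when some $e_i$ occurs in $f_j$, that is, when $e$ satisfies $f_j$. Hence

$$P(e) \cdot P(f|e) > 0 \iff e \text{ is an assignment that satisfies } f.$$

Assignments have length $n$, within the allowed $2n$. So the answer is yes if and only if $f$ is satisfiable. ∎

Figure 1 shows a small case.

| French word $f_j$ | $j$th sum for $e = x_1\, x_2\, x_3$ | $j$th sum for $e = x_1\, x_2\, \bar{x}_3$ |
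|---|---|---|
| $(x_1, x_2, x_3)$ | 3/91 | 2/91 |
| $(\bar{x}_1, \bar{x}_2, x_3)$ | 1/91 | 0 |
| $(\bar{x}_1, x_2, \bar{x}_3)$ | 1/91 | 2/91 |

**Figure 1**
Scoring a Translation Evaluates the Formula. Here $n = 3$ and $d = 91$. The first English string satisfies all three clauses and gets a positive score. The second fails the middle clause and scores zero.

## 5. Discussion

Knight's reductions are already short, so we spell out what has been saved.

| | Knight's Reduction 1 | Knight's Reduction 2 | Section 4.1 |
|---|---|---|---|
| Starting problem | Hamilton Circuit | Minimum Set Cover | 3-Satisfiability |
| Tables that encode the instance | $b$ | $s$ and $\epsilon$ | none |
| Role of $\epsilon$ | forces a permutation | enforces the size bound | none |

Within the reduction, there is no instance to encode and no length constraint to design. A satisfying assignment and a decoding are the same string, so a single equivalence covers both directions.

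There is also a saving in what the reduction presupposes, since both of Knight's starting problems are proved hard by further reductions from satisfiability (Karp, 1972). Hamilton Circuit needs graph gadgets. The familiar short route to Set Cover needs an extra element for each variable, a size bound, and a counting argument to exclude choosing both $x_i$ and $\bar{x}_i$. Our source never generates both, so these steps disappear.

The ingredients have precedents. Our $s$ table is that of Knight's second reduction, applied to the sets "all clauses containing $u$." DeNero and Klein (2008) use literals as English words and clauses as French words to prove phrase alignment hard. In their problem both sentences are given, and slack words absorb the unused literals. Strings that spell out assignments are standard in hardness proofs for probabilistic models (Sima'an, 1996; Casacuberta and de la Higuera, 2000). Pachet and Roy (2026) generate them by coin tosses, in an autoregressive model that then evaluates the formula itself. Run forward, our model is a hidden-assignment formula generator of the kind studied by Barthel et al. (2002). For hardness results on the higher IBM models, see Udupa and Maji (2006) and Fleming et al. (2015).

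Beyond the theorem, Knight's reductions show that hardness survives two restrictions: a deterministic word-for-word channel, and a uniform source. We do not reprove these special cases. Our reduction gives two others.

First, the length table hardly matters. The argument uses only $\epsilon(n|n) > 0$, whereas both earlier reductions depend on zeros in $\epsilon$. In particular, hardness holds when $\epsilon$ is a positive constant, as Brown et al. (1993) originally took it to be.

Second, hardness holds with just one model per sentence length. This is relevant because a model is trained once and then used on many sentences. Suppose that every model could be compiled, in any amount of time, into a polynomial-size data structure from which a single polynomial-time algorithm answers M1-DECIDE for every $f$ and $k$. The compiled models of Section 4.1 would then be polynomial-size advice for 3-satisfiability. So no such compilation exists unless NP ⊆ P/poly. The device of including every possible clause in advance, and this use of it, come from work on knowledge compilation (Kautz and Selman, 1992; Cadoli et al., 2002).

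Like Knight's, these are worst-case statements, and the vocabularies grow with the sentence length. They leave room for fast decoding with tables learned from real text.
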